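\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs,enumitem}
\usepackage[sort&compress,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{enumproof}
 {\begin{enumerate}[label={\textbf{\arabic*)}}, wide, labelindent=0pt]}
 {\end{enumerate}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\rm F}}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

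\title{The optimal whiteness test for heterogeneous noise on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how powerful a whiteness test on a graph can be when every observation has its own unknown distribution, and we construct a test with that power. The noise is only required to be centered, for instance to have zero median. Against weakly dependent pairwise Markov random fields, the optimal trade-off between the two errors is, to first order, that of a Gaussian shift of explicit size. The result is uniform in the graph and in the marginal distributions, and it extends from fixed significance levels to exponentially small errors. Both the test and the impossibility proof rest on one identity: for a suitable random Laplacian $\LL$, the determinant of $\Id+\LL$ has mean exactly one on every graph. For zero-median noise and Gaussian dependence, the best valid test retains a fraction $4/\pi-4/\pi^2\approx87\%$ of the information available when the marginals are known. Sign tests, including the AZ-whiteness test, retain at most $4/\pi^2\approx41\%$, and martingale tests at most $2/\pi\approx64\%$.
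\end{abstract}

\section{Introduction}

Forecasting models for sensor networks are commonly assessed by checking whether their residuals are white. Such residuals are rarely identically distributed: sensors differ, and operating conditions change over time. \citet{za22,za26} therefore pose the problem with one unknown distribution for each node and time step, each observed once and only assumed to be centered. Their AZ-test removes the unknown distributions by reducing each edge $\{u,v\}$ of the graph to the sign of $\x_u^\top\x_v$.

In this paper, we ask how much power this freedom really costs. The question has two sides. A better test must use the magnitudes of the observations, about which the null hypothesis says nothing. An impossibility result must cover all tests, in a model with as many infinite-dimensional nuisance parameters as observations.

The answer is easiest to see for scalar Gaussian signals. Write $x_v=\mu s_v+r_v$, where $s_v=\sign(x_v)$ and $\mu=\sqrt{2/\pi}$. The product used by classical correlation tests splits into orthogonal parts,
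\begin{equation}\label{eq:split}
x_ux_v=\mu^2s_us_v+\mu\,s_ur_v+\mu\,r_us_v+r_ur_v .
\end{equation}
Sign tests use the first term. Martingale tests, which predict each sign from the past, use one more. We prove that the first three terms can be used together, at full efficiency, and that no valid test can use the fourth. That term can be imitated by independent noise whose skewness varies over the graph.

Our contributions are as follows.
\begin{itemize}
\item We introduce a family of whiteness tests built on a random Laplacian, including one whose level is guaranteed on every graph by an exact identity [Theorem~\ref{theo:valid}].
\item We find the power envelope over all valid tests under weak dependence, and we attain it with a statistic that takes one pass over the edges [Theorems~\ref{theo:main} and~\ref{theo:gauss}].
\item We bound the power of all sign tests and of all martingale tests. For Gaussian dependence and zero medians, both bounds lie strictly below the envelope [Theorem~\ref{theo:restricted}, Table~\ref{tab:eff}].
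\item We attain the envelope for spatio-temporal signals with a Gaussian copula and unknown marginals. Any sign test needs at least $\pi-1$ times as many observations for the same local power [Section~\ref{sec:st}].
\end{itemize}
The results cover all the notions of centering in Table~\ref{tab:centering}. In particular, multivariate residuals that only have zero componentwise medians are handled by a single test.

\begin{table}[t]
\caption{Notions of centering, written as $\EE[g(\x)\mid\ell(\x)]=0$. In the last two rows $\x\neq\mathbf 0$.}
\label{tab:centering}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Centering & $g(\x)$ & $\ell(\x)$\\
\midrule
Zero median in each component & $(\sign x_1,\dots,\sign x_F)$ & constant\\
$\tau$-quantile equal to $q$ ($F=1$) & $(\tau-1_{\{x<q\}})/\sqrt{\tau(1-\tau)}$ & constant\\
Balanced half-spaces, as in \cite{za22} & sign of the first nonzero component & $\x\x^\top/|\x|^2$\\
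Central symmetry & sign of the first nonzero component & $\x\x^\top$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:static} presents the test and its optimality on a static graph, Section~\ref{sec:st} treats spatio-temporal signals, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}

Sign changes were used to test residuals by \citet{geary}. The closest work on our problem is by \citet{dhm}, who consider independent, non-identically distributed observations with a common median. They reduce the data to signs by invariance, and compute the efficiencies of the resulting runs tests. \citet{paindaveine} develops multivariate runs tests, and \citet{za22} treat weighted dynamic graphs. These works do not optimize over all valid tests, and our results show that the reduction to signs loses power.

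Magnitudes have been used under stronger null hypotheses, namely symmetry \cite{dufour81} or identical distributions \cite{hvw}. They are also used as predictors of future signs, both in mediangale inference \cite{campbell,coudin} and in backtests of quantile forecasts \cite{engle,antonov}. Theorem~\ref{theo:restricted} bounds every test that is valid under such a martingale hypothesis. When the noise is known to be Gaussian, detection rates for Markov random fields are given in \cite{ablv}.

An e-value is a nonnegative statistic with null mean at most one. Its optimal growth is dual to a projection onto mixtures of null distributions \cite{ghk}. Independence is known to allow constructions beyond betting in a fixed order \cite{vw,ming}. We identify both sides of this duality, to first order, for heterogeneous noise on a graph.

Several tools are borrowed. Least favorable mixtures \cite{ls} and the projection of a score away from nuisance directions \cite{bkrw} are classical. Sums in which every term has a centered factor appear in Hoeffding's description of unbiased estimators of zero \cite{hoeffding}. Our determinant identity follows from the matrix-forest theorem \cite{chaiken,cs}, and it resembles Ramer's formula for anticipating Gaussian shifts \cite{ramer}. Deriving a Gaussian limit from a product of mean one goes back to \citet{mcleish}. To our knowledge, the power envelope, the test attaining it and the use of the forest determinant as an e-value are new.

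\section{Optimal whiteness test for graph signals}\label{sec:static}

Let $G=(V,E)$ be a finite undirected graph without self-loops, carrying a signal $\X=\{\x_v\in\R^F\mid v\in V\}$. Some restriction on the marginals is needed, because every distribution is a mixture of point masses, which are product distributions. At each node we fix two vector-valued Borel functions $g_v$ and $\ell_v$, with $g_v$ bounded. We call a distribution of $\x_v$ \emph{centered} if $\EE[g_v(\x_v)\mid\ell_v(\x_v)]=0$. The null hypothesis is
\begin{equation}
H_0:\quad\text{the node signals are mutually independent and have centered distributions.}
\end{equation}
A possibly randomized test has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ under every distribution in $H_0$. We write $\Phi$ for the standard Gaussian distribution function.

Attach to each edge two bounded Borel kernels $K_{uv}(\x_u,\x_v)$ and $K_{vu}(\x_v,\x_u)$, and set the kernels of non-adjacent pairs to zero. We call the family $K$ \emph{balanced} if, for every value of its second argument, each kernel has mean zero in its first argument under every centered distribution. An example is $g_u(\x_u)^\top c(\ell_u(\x_u),\x_v)$, for any bounded $c$. Define the random Laplacian $\LL$ and the degree $\Delta$ by
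\[
\LL_{uv}=-K_{uv}\ \ (u\ne v),\qquad \LL_{uu}=\sum_vK_{uv},\qquad
\Delta=\max_u\sum_v\max\{\|K_{uv}\|_\infty,\|K_{vu}\|_\infty\}.
\]
Given $\sigma>0$ and a threshold $\gamma$, the proposed test is
\begin{equation}\label{eq:test}
\text{reject }H_0\quad\text{if}\quad
C_{K,\sigma}(\X):=\frac{\tr\LL}{\max\{\tr(\LL^2),\ \tfrac12\fro{\LL}^2,\ \sigma^2\}^{1/2}}>\gamma,
\end{equation}
where $\fro{\cdot}$ is the Frobenius norm. It requires $O(|E|)$ kernel evaluations. The variance of $\tr\LL$ depends on all the unknown distributions, but $\tr(\LL^2)$ turns out to estimate it without bias.

\begin{theorem}[Validity]\label{theo:valid}
For every graph, every balanced family $K$ and every distribution in $H_0$, the following hold.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\EE[\det(\Id+\LL)]=1$. If $\Delta<1/2$, the determinant is positive. It is then an e-value, and rejecting when it is at least $1/\alpha$ has level $\alpha$.
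\item For every $\eta>0$ there is $\delta_1>0$, depending only on $\eta$, such that
\[
\prob\big(C_{K,\sigma}(\X)>z+\eta(1+z)\big)\le\Phi(-z)
\quad\text{whenever } z\ge0\text{ and }(1+z)\Delta\le\delta_1\sigma .
\]
\end{enumerate}
\end{theorem}

As alternatives we take pairwise Markov random fields on $G$,
\begin{equation}\label{eq:alt}
{\rm d}Q\ \propto\ \exp\Big(\sum_{\{u,v\}\in E}h_{uv}(\x_u,\x_v)\Big)\,{\rm d}P^0,
\qquad P^0=\bigotimes_{v\in V}P^0_v .
\end{equation}
The reference distributions $P_v^0$ and the interactions $h_{uv}(\x_u,\x_v)=h_{vu}(\x_v,\x_u)$ may vary over the graph. Let $M_v$ be a fixed regular version of the conditional expectation given $\ell_v$ under $P_v^0$, and put
\[
\Pi_vf=g_v^\top M_v(g_vf),\qquad R_v=1-\Pi_v .
\]
An operator with subscript $v$ acts on the variable $\x_v$ only. Under \ref{a:ref} below, $\Pi_v$ is an orthogonal projection in $L^2(P_v^0)$. In \eqref{eq:split}, it maps $x_v$ to $\mu s_v$. With $\|\cdot\|$ the norm of $L^2(P^0)$, define
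\begin{equation}\label{eq:info}
\cJ=\sum_{\{u,v\}\in E}\|h_{uv}\|^2,\qquad
\cI=\sum_{\{u,v\}\in E}\|h_{uv}-R_uR_vh_{uv}\|^2,\qquad
K^*_{uv}=\Pi_u\big(1-\tfrac12\Pi_v\big)h_{uv}.
\end{equation}
The family $K^*$ is balanced, and we denote its Laplacian by $\LL^*$. The quantity $\cJ$ is the information for testing the single distribution $P^0$ against $Q$. Our main result says that $\cI$ is what remains when the whole of $H_0$ is tested.

\begin{theorem}[Optimality]\label{theo:main}
For every $\eta\in(0,1)$ and $B\ge1$ there is $\delta_0>0$, depending on nothing else, with the following property. Assume that
\begin{enumerate}[label=\textnormal{({\bfseries Ass\arabic*})}, leftmargin=2cm]
\item\label{a:ref} each $P_v^0$ is centered, $M_v(g_vg_v^\top)=\Id$ almost surely, and $|g_v|^2\le B$;
\item\label{a:int} each $h_{uv}$ has $P^0$-mean zero in either argument when the other is fixed;
\item\label{a:weak} $\delta:=\max_u\sum_v\|h_{uv}\|_\infty\le\delta_0$.
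\end{enumerate}
Put $s=1+\sqrt\cJ$, and let $\alpha=\Phi(-z)$ with $0\le z\le s/\eta$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Every test of level $\alpha$ has power at most $\Phi(\sqrt\cI-z+\eta s)$ against $Q$.
\item Some test of level $\alpha$ has power at least $\Phi(\sqrt\cI-z-\eta s)$ against $Q$. If $\sqrt\cI\ge\eta s$, test \eqref{eq:test} with $K=K^*$, $\sigma^2=\cI$ and $\gamma=z+\eta s/2$ is such a test.
\item Every e-value $\mathcal E$ for $H_0$ satisfies $\EE_Q[\log\mathcal E]\le\cI/2+\eta s^2$, whereas
$\EE_Q[\log\det(\Id+\LL^*)]\ge\cI/2-\eta s^2$.
\end{enumerate}
\end{theorem}

Thus the problem is, to first order, as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\sqrt\cI,1)$. If $\delta\to0$ and $\cJ$ stays bounded, the optimal power at a fixed level is $\Phi(\sqrt\cI-z)+o(1)$. If $\delta\to0$ and $\cJ\to\infty$, the smallest type II error at a fixed level is $\exp(-\cI/2+o(\cJ))$. Since $\delta_0$ does not depend on the graph, the theorem also applies to small fixed interactions observed for an arbitrarily long time. We comment on the assumptions before outlining the proof.

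\begin{remark}[Assumptions \ref{a:ref} and \ref{a:int}]
The condition on $M_v(g_vg_v^\top)$ is a normalization, and \ref{a:int} places all single-node effects in $P^0$. The choice of $P^0$ affects the power of test \eqref{eq:test}, while Theorem~\ref{theo:valid} holds even if that choice is wrong.

The centering assumed in \cite{za22} is that $\EE[\sign(\mathbf y^\top\x)]=0$ for all $\mathbf y\neq\mathbf 0$. This is equivalent to symmetry of the direction $\theta=\x/|\x|$ \cite{rs}, which is the third row of Table~\ref{tab:centering}. Indeed, squaring and averaging over a Gaussian $\mathbf y$ gives $\EE[\arcsin(\theta^\top\theta')]=0$ for an independent copy $\theta'$. The odd Taylor coefficients of $\arcsin$ are positive, so all odd moments of $\theta$ vanish.
\end{remark}

\begin{remark}[Assumption \ref{a:weak}]
The restriction to weak dependence cannot be dropped. Take zero-median signals with values in $\{\pm1,\pm2\}$, uniform $P_v^0$, and let $G$ be a perfect matching. Put $f_{uv}=\pm(2|x_u|-3)(2|x_v|-3)$, with the minus sign exactly when both signals are negative, and $h_{uv}=\beta f_{uv}$. Then $\cI=0$. However, $\EE[f_{uv}]\le1/2$ under $H_0$: this is the Bell inequality of \citet{chsh}, with the signs as measurement settings. Since $\EE_Q[f_{uv}]=\tanh\beta$, both errors can be made exponentially small in $|E|$ when $\tanh\beta>1/2$.
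\end{remark}

\begin{remark}[The degree condition in Theorem~\ref{theo:valid}(b)]
The numerator of the AZ statistic is $\tr\LL$ for $K_{uv}=\frac12w_{uv}\sign(\x_u^\top\x_v)$. Theorem~1 of \cite{za22} states a Gaussian limit with no condition on the topology, but its proof shows only that the edge signs are pairwise independent. Some condition is needed, as is known for quadratic forms \cite{dejong,bdm}: on the unweighted complete graph with $F=1$, the limit is $(\chi_1^2-1)/\sqrt2$. We do not use that theorem.
\end{remark}

\begin{proof}[Sketch of the proof]
The determinant of $\Id+\LL$ is a sum over the rooted forests of $G$. Every nonempty forest has a leaf, and integrating the signal at that leaf gives zero. The expansion $\log\det(\Id+\LL)\approx\tr\LL-\frac12\tr(\LL^2)$, together with the concentration of $\tr(\LL^2)$, then shows that $\tr\LL$ has an approximately Gaussian moment generating function. This gives the level and the power of the test.

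For the converse, we attach to each node a hidden variable that selects a centered distribution, and we let the hidden variables interact along the edges. The result is a mixture of null distributions that reproduces the terms $R_uR_vh_{uv}$. A second determinant attaches hidden variables to $Q$ without changing the distribution of $\X$. Even if all hidden variables are revealed, the log-likelihood ratio is $\tr\LL^*-\cI/2$ up to a negligible error, and the Neyman--Pearson lemma concludes. Details are in Appendices~\ref{app:lemmas} and~\ref{app:main}.
\end{proof}

\subsection{Signs and martingales versus general tests}

The same argument bounds the two classes of tests currently used for heterogeneous noise.

\begin{theorem}\label{theo:restricted}
In the setting of Theorem~\ref{theo:main}, the bound in part \textnormal{(a)} also holds with $\cI$ replaced as follows.
\begin{enumerate}[label=\textnormal{(\alph*)}]
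\item For tests that depend only on given statistics $\theta_v(\x_v)$, such as signs or directions, by
$\cI_{\rm sg}=\sum_{\{u,v\}\in E}\|\Theta_u\Theta_vh_{uv}\|^2$. Here $\Theta_v$ is the conditional expectation given $\theta_v$ under $P_v^0$.
\item Fix an order of the nodes. For tests that keep their level whenever each $\x_v$ is centered conditionally on its predecessors, by
$\cI_{\rm mg}=\sum_{u<v}\|\Pi_vh_{uv}\|^2$.
\end{enumerate}
\end{theorem}

The hypothesis in (b) is larger than $H_0$. It is the appropriate one if only predictability from the past matters, and $\cI-\cI_{\rm mg}$ is a lower bound on the information given up by adopting it.

\subsection{Optimal whiteness test under Gaussian dependence}

Let $P_v^0=\mathcal N(\mathbf 0,\Id)$ and $h_{uv}=\rho_{uv}\,\x_u^\top\x_v$. For $F=1$, every nondegenerate zero-mean Gaussian signal has this form after rescaling each node, and the $\rho_{uv}$ are its partial correlations. These interactions are unbounded, but the conclusions are the same.

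\begin{theorem}\label{theo:gauss}
Fix $F$ and a centering, common to all nodes, for which $\mathcal N(\mathbf 0,\Id)$ satisfies \ref{a:ref}. Theorems~\ref{theo:main} and~\ref{theo:restricted} hold for the Gaussian fields above, with $\delta=\max_u\sum_v|\rho_{uv}|$ and with $\delta_0$ depending also on $F$. The kernels $K^*$ are computed from $\rho_{uv}\,\bar\x_u^\top\bar\x_v$, where $\bar\x$ is $\x$ with its components clipped to $[-\delta^{-1/4},\delta^{-1/4}]$.
\end{theorem}

In the first three rows of Table~\ref{tab:centering}, $\Pi\x$ equals the conditional expectation of $\x$ given the signs, the indicator $1_{\{x<q\}}$ with $q=\Phi^{-1}(\tau)$, and the direction, respectively. Its covariance is $\kappa\Id$, where $\kappa$ equals, in the same order,
\[
\frac2\pi,\qquad \frac{\Phi'(q)^2}{\tau(1-\tau)},\qquad \frac{(\EE|\x|)^2}{F}.
\]
Hence $R\x$ has covariance $(1-\kappa)\Id$, and
\begin{equation}
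\cI_{\rm sg}=\kappa^2\cJ,\qquad \cI_{\rm mg}=\kappa\cJ,\qquad \cI=\big(1-(1-\kappa)^2\big)\cJ .
\end{equation}
Table~\ref{tab:eff} evaluates these formulas. The AZ-test depends only on directions, so the bound for sign tests applies to it.

\begin{table}[t]
\caption{Fraction of the information $\cJ$ retained against weak Gaussian dependence. The first two numerical columns are upper bounds for the whole class of tests. The third is attained.}
\label{tab:eff}
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
Centering & Sign tests & Martingale tests & Optimal test & $\cI/\cI_{\rm sg}$\\
\midrule
Zero medians, any $F$ & 0.405 & 0.637 & 0.868 & $\pi-1$\\
Balanced half-spaces, $F=2$ & 0.617 & 0.785 & 0.954 & 1.55\\
Balanced half-spaces, $F=3$ & 0.721 & 0.849 & 0.977 & 1.36\\
Quantile, $\tau=0.05$ & 0.050 & 0.224 & 0.398 & 7.9\\
Quantile, $\tau=0.01$ & 0.005 & 0.072 & 0.138 & 26.9\\
\bottomrule
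\end{tabular}
\end{table}

\section{Optimal whiteness test for spatio-temporal graph signals}\label{sec:st}

Following \cite{za22}, a signal on a dynamic graph can be placed on a static multiplex graph $G_T$. Its nodes are the pairs $(i,t)$ of a sensor and a time $t\le T$, and its edges are the spatial edges together with those joining $(i,t)$ to $(i,t+1)$. All results of Section~\ref{sec:static} apply to $G_T$. We now show that the envelope can be reached without knowing the marginals or the strength of the dependence.

Consider a fixed finite set of scalar sensors observed at every step, with zero medians as the centering. The edges may change over time. We assume that their weights $w_{uv}$ are bounded and that $W=\sum_{\{u,v\}}w_{uv}^2$ is of order $T$. Under the alternative,
\begin{equation}\label{eq:copula}
x_{(i,t)}=\psi_i(\zeta_{(i,t)}),
\end{equation}
where $\zeta$ is the Gaussian field with $\rho_{uv}=c\,w_{uv}/\sqrt W$. The constant $c>0$ is unknown, and so are the continuous, strictly increasing functions $\psi_i$, which satisfy $\psi_i(0)=0$. Under $H_0$, the distributions may still change arbitrarily with both $i$ and $t$.

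Let $\hat H_i$ be the empirical distribution function of the first $\lfloor\sqrt T\rfloor$ observations of sensor $i$. Let $\hat\varphi_i$ be $\Phi^{-1}\circ\hat H_i$ clipped at $\pm(\log T)^{1/3}$. On the edges among the remaining observations, for $v=(i,t)$ and $\mu=\sqrt{2/\pi}$, put
\begin{equation}
\hat K_{uv}=\frac{w_{uv}}{\sqrt W}\ \mu\sign(x_u)\Big(\hat\varphi_i(x_v)-\frac\mu2\sign(x_v)\Big),
\qquad \sigma_*^2=\frac4\pi-\frac4{\pi^2}.
\end{equation}

\begin{corollary}\label{cor:adaptive}
Fix $\alpha=\Phi(-z)<1/2$ and let $T\to\infty$. The test that rejects when $C_{\hat K,\sigma_*}(\X)>z$ has level $\alpha+o(1)$. Its power against \eqref{eq:copula} tends to $\Phi(c\sigma_*-z)$ for every $c$ and all $\psi_i$. No sequence of tests of level $\alpha+o(1)$ has larger limiting power, and for tests based on signs the limiting power is at most $\Phi(2c/\pi-z)$.
\end{corollary}

On a static graph with a given coupling strength, $c^2$ is asymptotically proportional to $T$. A sign test therefore needs at least $\sigma_*^2/(2/\pi)^2=\pi-1$ times as many time steps to reach the same local power.

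\section{Conclusions}\label{sec:concl}

Under weak pairwise dependence, arbitrary heterogeneity hides exactly the components $R_uR_vh_{uv}$ of the interactions. All the remaining information is recovered from the traces of a random Laplacian and of its square. For zero medians and Gaussian dependence, the unavoidable loss is $13\%$, against at least $59\%$ for sign tests.

The constants $\delta_0$ and $\delta_1$ come from a limiting argument and are not explicit, whereas the guarantee of Theorem~\ref{theo:valid}(a) involves no unspecified constant. We have not treated higher-order interactions or residuals of a model fitted on the test data. The envelope under strong dependence, where Bell inequalities provide further power, remains open.

\appendix

\section{Auxiliary lemmas}\label{app:lemmas}

The uniform statements will be proved by excluding a sequence of counterexamples. All objects therefore depend on an index $n\to\infty$, which we omit. This includes a scale $m\ge1$, which may or may not stay bounded.

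We write $Z\sim\cG(a,\nu)$ if $a=O(m)$, $0\le\nu=O(m)$, and
\[
\log\EE[e^{tZ}]=ta+t^2\nu/2+o(m)\qquad\text{for every fixed }t\in\R .
\]
We call $Y$ \emph{negligible} if $Y\sim\cG(0,0)$. Since $\EE[e^{tY}]\,\EE[e^{-tY}]\ge1$, it suffices to check that $\log\EE[e^{tY}]\le o(m)$ for every $t$.

\begin{lemma}\label{lem:calc}
Let $Z\sim\cG(a,\nu)$ and let $Y$ be negligible.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $Z+Y\sim\cG(a,\nu)$.
\item Every $Y'$ with $|Y'|\le O(1)\,|Y|$ is negligible.
\item If $\prob(|Y'|>r)\le2\exp\big(-\frac{r^2}{\varepsilon(m+r)}\big)$ for all $r>0$, with $\varepsilon\to0$, then $Y'$ is negligible.
\item $\EE[Z]=a+o(m)$. Moreover, if $z=O(\sqrt m)$ and $c>0$ is fixed, then eventually
\[
\prob(Z\ge a+z\sqrt\nu+cm)<\Phi(-z)<\prob(Z>a+z\sqrt\nu-cm).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumproof}
\item For fixed $p>1$, H\"older's inequality gives
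\[
p\log\EE[e^{tZ/p}]-o(m)\le\log\EE[e^{t(Z+Y)}]\le p^{-1}\log\EE[e^{ptZ}]+o(m).
\]
Letting $p\downarrow1$ after $n\to\infty$ proves (i).

\item For fixed $t>0$ and $p\ge1$, Jensen's inequality gives
\[
\log\EE[e^{t|Y|}]\le p^{-1}\log\EE[e^{ptY}+e^{-ptY}]\le p^{-1}\log2+o(m).
\]
As $p$ is arbitrary and $m\ge1$, this proves (ii).

\item Fix $t>0$ and $c\in(0,1)$. For $r\ge cm$ we have $r^2/(m+r)\ge cr/2$. Hence
\[
\EE[e^{t|Y'|}]\le e^{tcm}+2t\int_0^\infty e^{tr-cr/(2\varepsilon)}\,{\rm d}r=e^{tcm}+o(1).
\]
As $c$ is arbitrary, this proves (iii).

\item Jensen's inequality gives $t\,\EE[Z]\le ta+t^2\nu/2+o(m)$. Taking $t$ small, of either sign, yields the claim on the mean. The right inequality in (iv) is the left one applied to $(-Z,-z)$. To prove the left one, we may pass to a subsequence along which $(a/m,\nu/m,z/\sqrt m)\to(a_0,\nu_0,z_0)$ and $m$ has a limit in $[1,\infty]$.

If the limit of $m$ is finite, the moment generating functions converge. Then $Z$ converges weakly to a possibly degenerate Gaussian with the limiting parameters, and the claim follows.

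If $m\to\infty$, we use the G\"artner--Ellis theorem \cite[Th.~2.3.6]{dz}. The limit of $m^{-1}\log\EE[e^{tZ}]$ is finite and differentiable on $\R$, so $Z/m$ satisfies a large deviation principle with speed $m$ and rate $(y-a_0)^2/(2\nu_0)$. If $\nu_0=0$, the rate is $0$ at $a_0$ and infinite elsewhere. Also, $\log\Phi(-|z|)=-mz_0^2/2+o(m)$. Put $y_0=a_0+z_0\sqrt{\nu_0}+c/2$. If $z_0\ge0$, the infimum of the rate on $[y_0,\infty)$ exceeds $z_0^2/2$, which gives the claim. If $z_0<0$, its infimum on $(-\infty,y_0)$ is less than $z_0^2/2$. The complementary event then eventually has probability greater than $\Phi(z)$, which again gives the claim.\qedhere
\end{enumproof}
\end{proof}

In the rest of this appendix, $\{y_v\mid v\in V\}$ are arbitrary independent random elements. The kernels $K_{uv}(y_u,y_v)$ are bounded and satisfy $\EE[K_{uv}\mid y_v]=0$. We define $\LL$ and $\Delta$ as in Section~\ref{sec:static}.

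\begin{lemma}\label{lem:forest}
For all $t\in\R$, $\EE[\det(\Id+t\LL)]=1$. In particular,
\[
\EE[\tr\LL]=0,\qquad\var[\tr\LL]=\EE[\tr(\LL^2)]\le\EE\fro{\LL}^2 .
\]
The determinant is positive if $|t|\Delta<1/2$. If $|t|\Delta\le1/4$, then
\begin{equation}\label{eq:logdet}
\big|\log\det(\Id+t\LL)-t\tr\LL+\tfrac12t^2\tr(\LL^2)\big|\le2|t|^3\Delta\fro{\LL}^2 .
\end{equation}
\end{lemma}

\begin{proof}
The matrix-forest theorem \cite{chaiken,cs} is the polynomial identity
\[
\det(\Id+t\LL)=\sum_{\mathcal F}\ \prod_{(u\to v)\in\mathcal F}tK_{uv}.
\]
Here $\mathcal F$ ranges over the sets of arcs that contain no directed cycle and have at most one arc leaving each node. The empty set contributes $1$. Any other $\mathcal F$ has a node $u$ with an outgoing arc $u\to v$ and no incoming arc. Then $y_u$ occurs only in the factor $K_{uv}$, so the product has mean zero. The coefficients of $t$ and $t^2$ are $\tr\LL$ and $\frac12\big((\tr\LL)^2-\tr(\LL^2)\big)$, which gives the two moments.

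The off-diagonal part of $\LL$ has absolute row and column sums at most $\Delta$. So the operator norm of $\LL$ is at most $2\Delta$, which gives positivity. It also gives $|\tr(\LL^j)|\le(2\Delta)^{j-2}\fro{\LL}^2$ for $j\ge2$, and \eqref{eq:logdet} follows from the power series of the logarithm.
\end{proof}

\begin{lemma}\label{lem:gauss}
Suppose that $\Delta\to0$ and $\EE\fro{\LL}^2=O(m)$, and let $\nu=\var[\tr\LL]$. For every fixed $t$, the variables
\[
\tr(\LL^2)-\nu,\qquad\fro{\LL}^2-\EE\fro{\LL}^2,\qquad
Y(t):=\log\det(\Id+t\LL)-t\tr\LL+\tfrac12t^2\nu
\]
are negligible. Moreover, $\tr\LL\sim\cG(0,\nu)$.
\end{lemma}

\begin{proof}
\begin{enumproof}
\item For a function $Z$ of the $y_v$, put $\nabla_vZ=Z-\inf_{y_v}Z$. We use the following inequality of \citet[Th.~13]{maurer}: if $\nabla_vZ\le1$ for all $v$ and $\sum_v(\nabla_vZ)^2\le aZ$ with $a\ge1$, then
\[
\prob(|Z-\EE Z|>r)\le2\exp\Big(-\frac{r^2}{2a\,\EE Z+ar}\Big).
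\]

\item Define
\[
Z_1=\sum_u\LL_{uu}^2,\qquad Z_2=\sum_{u\ne v}K_{uv}^2,\qquad Z_3=\sum_{\{u,v\}\in E}(K_{uv}+K_{vu})^2 .
\]
Then $\fro{\LL}^2=Z_1+Z_2$ and $\tr(\LL^2)=Z_1-Z_2+Z_3$. Since $Z_3\le2Z_2$, all three variables have mean $O(m)$.

Let $\omega_{uv}=\max\{\|K_{uv}\|_\infty,\|K_{vu}\|_\infty\}$. The matrix $(\omega_{uv})$ has operator norm at most $\Delta$. Changing $y_v$ changes $\LL_{uu}$ by at most $2\omega_{uv}$ for $u\ne v$. Using $a^2-b^2\le2a(a-b)$ and $|\LL_{vv}|\le\Delta$, we get
\[
\nabla_vZ_1\le\Delta|\LL_{vv}|+4\sum_u\omega_{uv}|\LL_{uu}| .
\]
Therefore $\nabla_vZ_1\le5\Delta^2$ and $\sum_v(\nabla_vZ_1)^2\le25\Delta^2Z_1$. The same two bounds hold for $Z_2$ and $Z_3$. Indeed, their terms are nonnegative, each term involves two nodes, and the terms involving a given node sum to at most $4\Delta^2$.

\item Applying step 1 to $Z_i/(5\Delta^2)$ with $a=5$ yields
\[
\prob(|Z_i-\EE Z_i|>r)\le2\exp\Big(-\frac{r^2}{25\Delta^2(2\EE Z_i+r)}\Big).
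\]
By Lemma~\ref{lem:calc}(iii), each $Z_i-\EE Z_i$ is negligible, which proves the first two claims. Hence $\Delta\fro{\LL}^2$ is negligible, and so is $Y(t)$ by \eqref{eq:logdet}.

\item Fix $p>1$. Lemma~\ref{lem:forest} and H\"older's inequality give
\begin{align*}
\EE[e^{t\tr\LL}]&=e^{pt^2\nu/2}\,\EE\big[\det(\Id+pt\LL)^{1/p}e^{-Y(pt)/p}\big]\le e^{pt^2\nu/2+o(m)},\\
1&=\EE\big[\det(\Id+\tfrac tp\LL)\big]\le e^{-t^2\nu/(2p^2)+o(m)}\,\big(\EE[e^{t\tr\LL}]\big)^{1/p}.
\end{align*}
Letting $p\downarrow1$ after $n\to\infty$ completes the proof.\qedhere
\end{enumproof}
\end{proof}

Call $Z=\sum_{\{u,v\}\in E}f_{uv}(y_u,y_v)$ a \emph{weak sum} if each $f_{uv}$ has mean zero in either argument, $\max_u\sum_v\|f_{uv}\|_\infty\to0$, and $\var Z=\sum\|f_{uv}\|^2=O(m)$. Weak sums form a linear space. Call a distribution a \emph{tilt by $Z$} if its density with respect to the product distribution of the $y_v$ is proportional to $e^{Z+Y}$, with $Y$ negligible under that product distribution.

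If the kernels $K_{uv}$ have mean zero in both arguments, orthogonality gives
\begin{equation}\label{eq:frob}
\EE\fro{\LL}^2=2\sum_{u\ne v}\|K_{uv}\|^2 .
\end{equation}
If in addition $\Delta\to0$ and this sum is $O(m)$, Lemmas~\ref{lem:forest} and~\ref{lem:gauss} show that
\begin{equation}\label{eq:dettilt}
\det(\Id+\LL)\text{ is the density of a tilt by the weak sum }\tr\LL .
\end{equation}
Taking $K_{uv}=K_{vu}=f_{uv}/2$ in Lemma~\ref{lem:gauss} shows that every weak sum satisfies $Z\sim\cG(0,\var Z)$.

\begin{lemma}\label{lem:tilt}
Let $P'$ and $Q'$ be tilts by weak sums $Z_0$ and $Z_1$, and put $\nu=\var[Z_1-Z_0]$. Variances, covariances and negligibility refer to the product distribution.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $Z$ is a weak sum and $Y$ is negligible, then $Z+Y\sim\cG(\cov(Z,Z_1),\var Z)$ under $Q'$.
\item If $\mathcal E\ge0$ and $\EE_{P'}[\mathcal E]\le1$, then $\EE_{Q'}[\log\mathcal E]\le\nu/2+o(m)$.
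\item If a test rejects with probability at most $\Phi(-z)$ under $P'$, where $z=O(\sqrt m)$, then its power under $Q'$ is at most $\Phi(\sqrt\nu-z+o(\sqrt m))$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumproof}
\item By Lemma~\ref{lem:calc}(i),
\[
\log\EE_{Q'}[e^{t(Z+Y)}]=\tfrac12\var[Z_1+tZ]-\tfrac12\var Z_1+o(m),
\]
which is (i).

\item Up to a negligible term, $\Lambda=\log({\rm d}Q'/{\rm d}P')$ equals $Z_1-Z_0-\frac12(\var Z_1-\var Z_0)$. By (i), $\Lambda\sim\cG(-\nu/2,\nu)$ under $P'$ and $\Lambda\sim\cG(\nu/2,\nu)$ under $Q'$. Jensen's inequality gives $\EE_{Q'}[\log\mathcal E-\Lambda]\le\log\EE_{P'}[\mathcal E]\le0$. So (ii) follows from Lemma~\ref{lem:calc}(iv).

\item Fix $c>0$. Add an independent observation, distributed as $\mathcal N(0,1)$ under $P'$ and as $\mathcal N(\sqrt{cm},1)$ under $Q'$. The test may ignore it. The new log-likelihood ratio $\Lambda'$ behaves as in step 2, with $\nu'=\nu+cm$ in place of $\nu$. Put
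\[
\lambda=-\nu'/2+z\sqrt{\nu'}-cm=\nu'/2+z'\sqrt{\nu'}+cm,
\qquad z'=z-\sqrt{\nu'}-2cm/\sqrt{\nu'} .
\]
By Lemma~\ref{lem:calc}(iv), eventually $P'(\Lambda'>\lambda)>\Phi(-z)$ and $Q'(\Lambda'>\lambda)<\Phi(-z')$. By the Neyman--Pearson lemma, the power of the test is less than $\Phi(-z')\le\Phi(\sqrt\nu-z+3\sqrt{cm})$. As $c$ is arbitrary, (iii) follows.\qedhere
\end{enumproof}
\end{proof}

\section{Proofs of Theorems~\ref{theo:valid} and~\ref{theo:main}}\label{app:main}

We write $D$ for the denominator in \eqref{eq:test}.

\begin{proof}[Proof of Theorem~\ref{theo:valid}]
Part (a) follows from Lemma~\ref{lem:forest} and Markov's inequality.

If (b) fails for some $\eta$, there is a sequence of counterexamples with $(1+z)\Delta/\sigma\to0$. Put $\nu=\EE[\tr(\LL^2)]$ and $d^2=\max\{\nu,\frac12\EE\fro{\LL}^2,\sigma^2\}$. Multiplying $K$ and $\sigma$ by the same positive number changes neither the statistic nor $\Delta/\sigma$. So we may assume that $d=1+z$, and we take $m=d^2$. Since $\sigma\le d$, we have $\Delta\to0$, and Lemma~\ref{lem:gauss} applies. It shows that $D^2-d^2$ is negligible.

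Let $\gamma=z+\eta(1+z)=O(d)$. Then $\gamma|D-d|\le(\gamma/d)|D^2-d^2|$ is negligible, so $Z=\tr\LL-\gamma(D-d)\sim\cG(0,\nu)$. The test rejects exactly when $Z>\gamma d$, and $\gamma d\ge z\sqrt\nu+\eta m$. By Lemma~\ref{lem:calc}(iv), this event eventually has probability less than $\Phi(-z)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Fix $\eta$ and $B$. It suffices to show that the conclusions eventually hold along any sequence of problems with $\delta\to0$. Take $m=s^2$ and define
\[
S=\sum_{\{u,v\}\in E}h_{uv},\qquad S^*=\sum_{\{u,v\}\in E}(1-R_uR_v)h_{uv}.
\]
We have $\|\Pi_vf\|_\infty\le B\|f\|_\infty$, and $\Pi_vf$ has mean zero. So $S$ and $S^*$ are weak sums under $P^0$, and $K^*$ has degree $O(\delta)$. Since $1-R_uR_v=\Pi_u+\Pi_v-\Pi_u\Pi_v$ is an orthogonal projection,
\[
S^*=\tr\LL^*,\qquad\var S^*=\cov(S^*,S)=\cI .
\]
The only property of $Q$ used below is that it is a tilt by $S$.

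\begin{enumproof}
\item \emph{The e-value.} The kernels $K^*_{uv}=\Pi_uR_vh_{uv}+\frac12\Pi_u\Pi_vh_{uv}$ have mean zero in both arguments. By \eqref{eq:frob},
\begin{equation}\label{eq:frobstar}
\EE_{P^0}\fro{\LL^*}^2=2\sum_{\{u,v\}\in E}\Big(\|\Pi_uR_vh_{uv}\|^2+\|R_u\Pi_vh_{uv}\|^2+\tfrac12\|\Pi_u\Pi_vh_{uv}\|^2\Big)\le2\cI .
\end{equation}
By Lemma~\ref{lem:gauss}, $\log\det(\Id+\LL^*)$ equals $S^*-\cI/2$ up to a negligible term. By Lemmas~\ref{lem:tilt}(i) and~\ref{lem:calc}(iv), its mean under $Q$ is $\cI/2+o(m)$. This is the second half of (c).

\item \emph{The test.} If $\sqrt\cI<\eta s$, rejecting at random with probability $\alpha$ proves (b). So assume $\sqrt\cI\ge\eta s$. Since $1+z\le2s/\eta$, we have $\gamma\ge z+\frac{\eta^2}4(1+z)$ and $(1+z)\Delta/\sigma=O(\delta)$. By Theorem~\ref{theo:valid}(b), the test eventually has level $\alpha$.

By Lemma~\ref{lem:gauss} and \eqref{eq:frobstar}, $D^2-\cI$ is negligible. As $\gamma=O(\sqrt\cI)$, so is $\gamma(D-\sqrt\cI)$. Lemma~\ref{lem:tilt}(i) gives $Z=S^*-\gamma(D-\sqrt\cI)\sim\cG(\cI,\cI)$ under $Q$. The test rejects exactly when $Z>\gamma\sqrt\cI$. With $z'=z+\eta s-\sqrt\cI$,
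\[
\gamma\sqrt\cI=\cI+z'\sqrt\cI-\tfrac12\eta s\sqrt\cI\le\cI+z'\sqrt\cI-\tfrac12\eta^2m .
\]
By Lemma~\ref{lem:calc}(iv), the power eventually exceeds $\Phi(-z')$. This proves (b).

\item \emph{A hidden variable at each node.} We omit the subscript $v$ and regard $M$ as a Markov kernel. Define $\Gamma=(R+BM)/(1+B)$, that is,
\[
\Gamma f(\x')=\frac1{1+B}\Big(f(\x')+\int\big(B-g(\x')^\top g(\x)\big)f(\x)\,M(\x',{\rm d}\x)\Big).
\]
The measure $\Gamma(\x',\cdot)$ is nonnegative because $|g|^2\le B$. For $P_v^0$-almost every $\x'$, it is carried by $\{\ell=\ell(\x')\}$. It has total mass one because $Mg=0$, and it gives $g$ mean zero because $M(gg^\top)=\Id$. Hence it is a centered distribution. We disregard the exceptional null set.

Draw $\x'_v$ from $P_v^0$ and then $\x_v$ from $\Gamma_v(\x'_v,\cdot)$, independently over the nodes. Let $\bar P$ be the joint distribution of the pairs $y_v=(\x_v,\x'_v)$. Since $\Gamma_v$ is self-adjoint in $L^2(P_v^0)$, each pair is exchangeable. Thus $\X$ has distribution $P^0$, and the conditional distribution of $\x'_v$ given $\x_v$ is $\Gamma_v(\x_v,\cdot)$. Let $A_v$ be the operator that integrates out $\x'_v$ given $\x_v$.

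Finally, put $U=(1+B)-BM$. This operator preserves means, and its norm is at most $1+2B$ both in $L^2$ and in the supremum norm. Since $RM=M^2=M$, we have $\Gamma U=R$.

\item \emph{A mixture of null distributions.} Define
\[
h'_{uv}=(U_uU_vh_{uv})(\x'_u,\x'_v),\qquad S'=\sum_{\{u,v\}\in E}h'_{uv},\qquad{\rm d}P'\propto e^{S'}\,{\rm d}\bar P .
\]
Then $S'$ is a weak sum under $\bar P$, and step 3 gives
\begin{equation}\label{eq:mimic}
A_uA_vh'_{uv}=(R_uR_vh_{uv})(\x_u,\x_v).
\end{equation}
The density of $P'$ depends only on the hidden variables. Conditionally on them, the $\x_v$ are therefore still independent and centered. Consequently, under $P'$, every test of level $\alpha$ rejects with probability at most $\alpha$, and every e-value has mean at most one.

\item \emph{An extension of the alternative.} Let $\LL'$ be the Laplacian of the kernels
\[
K'_{uv}=\tfrac12(1-A_u)(1+A_v)h'_{uv}.
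\]
Their degree is $O(\delta)$, so $\det(\Id+\LL')$ is eventually positive. Define
\[
{\rm d}Q'=\frac{{\rm d}Q}{{\rm d}P^0}(\X)\,\det(\Id+\LL')\,{\rm d}\bar P .
\]
Under $\bar P$, the hidden variables are independent given $\X$, and $A_uK'_{uv}=0$. Lemma~\ref{lem:forest}, applied conditionally, gives $\EE_{\bar P}[\det(\Id+\LL')\mid\X]=1$. So $Q'$ is a probability distribution under which $\X$ has exactly the distribution $Q$.

As functions of $(y_u,y_v)$, the kernels $K'_{uv}$ have mean zero in both arguments, and $\sum\|K'_{uv}\|^2=O(\cJ)$. Moreover, $K'_{uv}+K'_{vu}=(1-A_uA_v)h'_{uv}$, so \eqref{eq:mimic} yields $\tr\LL'=S'-(S-S^*)$. By \eqref{eq:dettilt}, $Q'$ is a tilt by
\[
S+\tr\LL'=S'+S^* .
\]

\item \emph{Conclusion.} The distributions $P'$ and $Q'$ are tilts by $S'$ and $S'+S^*$, and $\var S^*=\cI$. Lemma~\ref{lem:tilt}(iii) gives (a), and Lemma~\ref{lem:tilt}(ii) gives the first half of (c).\qedhere
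\end{enumproof}
\end{proof}

\section{Proofs of Theorems~\ref{theo:restricted} and~\ref{theo:gauss} and of Corollary~\ref{cor:adaptive}}

\begin{proof}[Proof of Theorem~\ref{theo:restricted}]
We keep the sequence, the scale $m$ and the sum $S$ of the previous proof. In both cases we put ${\rm d}P'=\det(\Id+\LL)\,{\rm d}P^0$, for kernels to which \eqref{eq:dettilt} applies.
\begin{enumproof}
\item For (a), take $K_{uv}=\frac12(1-\Theta_u)(1+\Theta_v)h_{uv}$. Apply Lemma~\ref{lem:forest} conditionally on the statistics $\theta_v(\x_v)$. It shows that they have the same joint distribution under $P'$ as under $P^0$. Hence the test rejects with probability at most $\alpha$ under $P'$. Here $S-\tr\LL=\sum\Theta_u\Theta_vh_{uv}$ has variance $\cI_{\rm sg}$, and Lemma~\ref{lem:tilt}(iii) gives the bound.

\item For (b), take $K_{vu}=R_vh_{uv}$ and $K_{uv}=0$ whenever $u<v$. Then $\LL$ is triangular, and
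\[
\det(\Id+\LL)=\prod_v\Big(1+\sum_{u<v}R_vh_{uv}\Big).
\]
The factor indexed by $v$ is the conditional density, with respect to $P_v^0$, of $\x_v$ given its predecessors. It defines a centered distribution, because $M_vg_v=0$ and $M_v(g_vR_vf)=0$ for every $f$. Hence the test rejects with probability at most $\alpha$ under $P'$. Now $S-\tr\LL=\sum_{u<v}\Pi_vh_{uv}$ has variance $\cI_{\rm mg}$, and Lemma~\ref{lem:tilt}(iii) applies again.\qedhere
\end{enumproof}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:gauss}]
Consider a sequence with $\delta\to0$, and take $m=s^2$.
\begin{enumproof}
\item The clipped interactions $\bar h_{uv}=\rho_{uv}\bar\x_u^\top\bar\x_v$ satisfy \ref{a:int}, and $\max_u\sum_v\|\bar h_{uv}\|_\infty\le F\sqrt\delta\to0$. Also $\sum\|h_{uv}-\bar h_{uv}\|^2=o(m)$, so clipping changes each of $\cJ$, $\cI$, $\cI_{\rm sg}$ and $\cI_{\rm mg}$ by $o(m)$. The previous two proofs therefore apply to $\bar h$ once we know that $Q$ is a tilt by $\sum\bar h_{uv}$. So it remains to show that $Y=\sum(h_{uv}-\bar h_{uv})$ is negligible. As $Y$ is a sum over the $F$ components, we may take $F=1$.

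\item Put $\xi_v=x_v-\bar x_v$, so that $Y=\frac12\sum_{u\ne v}\rho_{uv}\,\xi_u(x_v+\bar x_v)$. This is the average, over all subsets $V'\subseteq V$, of
\[
2\sum_{u\in V',\,v\notin V'}\rho_{uv}\,\xi_u(x_v+\bar x_v).
\]
The variable $x_v+\bar x_v$ is symmetric and at most $2|x_v|$ in absolute value, so $\EE[e^{\lambda(x_v+\bar x_v)}]\le e^{2\lambda^2}$. Applying Jensen's inequality and integrating the signals outside $V'$, we obtain
\[
\EE[e^{tY}]\le\max_{V'}\EE\big[\exp(8t^2|\mathbf A\xi|^2)\big],\qquad\mathbf A=(\rho_{vu})_{v\notin V',\,u\in V'} .
\]

\item Take a maximizing $V'$. The matrix $\mathbf A$ has operator norm at most $\delta$, and $\fro{\mathbf A}^2\le\cJ$. Thus $\EE|\mathbf A\xi|^2\le\cJ\,\EE[\xi_v^2]=o(m)$. The $\xi_v$ are independent, have mean zero and satisfy $|\xi_v|\le|x_v|$. For such variables, the Hanson--Wright inequality \cite[Th.~1.1]{rv} states that
\[
\prob\big(|\xi^\top\mathbf B\xi-\EE[\xi^\top\mathbf B\xi]|>r\big)\le2\exp\Big(-c_0\min\Big\{\frac{r^2}{\fro{\mathbf B}^2},\frac r{\|\mathbf B\|_{\rm op}}\Big\}\Big)
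\]
for every matrix $\mathbf B$, with an absolute constant $c_0>0$. For $\mathbf B=\mathbf A^\top\mathbf A$ we have $\fro{\mathbf B}^2\le\delta^2m$ and $\|\mathbf B\|_{\rm op}\le\delta^2$. By Lemma~\ref{lem:calc}(iii), $|\mathbf A\xi|^2$ is negligible. Hence $\log\EE[e^{tY}]\le o(m)$, as required.\qedhere
\end{enumproof}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
\begin{enumproof}
\item Under $H_0$, condition on the first $\lfloor\sqrt T\rfloor$ time steps. The family $\hat K$ is then balanced, with degree $O((\log T)^{1/3}/\sqrt T)$. Apply Theorem~\ref{theo:valid}(b) with any fixed $z'\in(0,z)$ and $\eta=(z-z')/(1+z')$. Letting $z'\uparrow z$ gives level $\alpha+o(1)$.

\item The maps $\psi_i$ preserve signs and independence, so composing a test with them preserves its level. The two upper bounds follow from Theorem~\ref{theo:gauss} applied to $\zeta$, for which $\delta=O(T^{-1/2})$, $\cI=c^2\sigma_*^2$ and $\cI_{\rm sg}=4c^2/\pi^2$.

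\item Let $\LL^*$ be the Laplacian of Theorem~\ref{theo:gauss}, evaluated at $\zeta$. Here $m$ is constant. So step 2 of the proof of Theorem~\ref{theo:main} shows that $C_{K^*/c,\sigma_*}(\zeta)=C_{K^*,\sqrt\cI}(\zeta)$ converges weakly to $\mathcal N(c\sigma_*,1)$ under the alternative. Also, ${\rm d}Q/{\rm d}P^0$ has bounded second moment, because $Q$ is a tilt by a weak sum. It therefore suffices to show that $C_{\hat K,\sigma_*}(\X)-C_{K^*/c,\sigma_*}(\zeta)\to0$ in probability when $\zeta$ has distribution $P^0$.

\item Under $P^0$, the Dvoretzky--Kiefer--Wolfowitz inequality gives $\EE\|\hat H_i\circ\psi_i-\Phi\|_\infty^2=O(T^{-1/2})$. The clipped function $\Phi^{-1}$ has Lipschitz constant $T^{o(1)}$, and the clipping level diverges. Hence $\EE[(\hat\varphi_i(x_v)-\zeta_v)^2]\to0$, uniformly over the remaining observations $v=(i,t)$.

Write $\LL^*/c=\LL_1+\LL_2$, where $\LL_1$ comes from the edges that touch the first $\lfloor\sqrt T\rfloor$ steps. The nodes have boundedly many neighbors and $W$ is of order $T$. Therefore $\EE\fro{\LL_1}^2\to0$ and $\EE\fro{\hat\LL-\LL_2}^2\to0$, where $\hat\LL$ is the Laplacian of $\hat K$. By Lemma~\ref{lem:forest}, the traces of $\LL_1$ and of $\hat\LL-\LL_2$ tend to zero in $L^2$. For the second matrix, the lemma is applied conditionally on the initial steps. So the numerators of the two statistics differ by $o(1)$ in probability. Since $\EE\fro{\LL^*}^2$ is bounded, the same holds for their denominators, which are at least $\sigma_*$.\qedhere
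\end{enumproof}
\end{proof}

\end{document}
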